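# Hard Clustering of Different-sized Categorical Data Vectors: Every $K-1$ Spare Clusters Buy One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider categorical vectors of different sizes, each drawn from one of $K$ unknown distributions, and estimators that split them into $J\ge K$ clusters with one density per cluster. The loss is the size-weighted Kullback-Leibler divergence. For sizes up to $N$, we show that the worst-case minimax risk per vector is of the order of the $h$-fold iterated logarithm of $N$, where $h=\lfloor (J-1)/(K-1)\rfloor$. Keeping this risk bounded takes $(1+o(1))(K-1)\log^*N$ clusters, whereas $K$ clusters are enough for equal sizes. For arbitrary true distributions, we prove a non-asymptotic oracle inequality with the Kullback-Leibler divergence on both sides. Its remainder is the $\lceil h/2\rceil$-fold iterated logarithm, and this order is also optimal.

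## 1 Introduction

### 1.1 Motivation

A common way to summarize a text corpus is to fit a multinomial mixture, assign each document to one component, and represent the document by the word distribution of that component (Rigouste et al., 2007). Derman and Le Pennec (2017) analyze this procedure for $L$ vectors of different sizes over $B$ categories. Their loss compares the true distribution of each vector with the density of its cluster, in Kullback-Leibler divergence and with a weight equal to its size. Their risk bound consists of a bias term, a parametric term and an assignment cost $L\log K$.

In this setting long and short vectors have conflicting needs. A long vector reveals its group and needs a very accurate density. A short vector may be misassigned, so it needs a density that leaves some mass on the categories of the other groups. Yet both must use the same density if they share a cluster. This leads to the question studied here: *if the data contain exactly $K$ groups, how many clusters does it take to describe them well?*

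To our knowledge this question is new. Bontemps and Toussile (2013) bound the error on the mixture density, and Wei and Nguyen (2022) estimate the mixing measure from sequences of variable lengths. Neither loss involves an assignment. Kearns et al. (1997) compare hard and soft assignments through a decomposition of the distortion. Chaudhuri and McGregor (2008) cluster *known* distributions under the Kullback-Leibler divergence. Bhatt et al. (2021) count the quantization levels needed to retain a fraction of a mutual information, and find a logarithmic answer for binary inputs. Finally, the benefit of estimating outside the model is known in density estimation (Bousquet et al., 2019). Spare clusters give a graded version of this freedom.

### 1.2 Results

We answer the question for every fixed $K$ and $J$, with upper and lower bounds that match when $L$ and $B$ are large enough. Let $h=\lfloor (J-1)/(K-1)\rfloor$, and let $\rho$ be the ratio of the arithmetic mean of the sizes to their geometric mean.

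When there are $K$ groups, the assignment cost per vector is the $h$-fold iterated logarithm of $\rho$ (Theorem 2.1). For two groups it is $\log\rho$ with two clusters, $\log\log\rho$ with three, $\log\log\log\rho$ with four, and so on. In an oracle inequality, where nothing is assumed about the true distributions, the logarithm is iterated only $\lceil h/2\rceil$ times (Theorem 2.2). A single estimator, which depends on $J$ but not on $K$, attains both rates.

The closest earlier result is Theorem 2.1 of Derman and Le Pennec (2017), which concerns $J=K$. If one follows the constants in their proof, its remainder for fixed $K$ is of order $(L+B\log n)\log^3n$, where $n$ is the total size. We obtain $L(1+\log\rho)+B\log^2(nB)$, and we show that no estimator can remove the factor $\log\rho$. In particular, the constants of that theorem cannot be independent of $n$, as its statement has them (Section 3.2).

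## 2 Risk and Number of Clusters

### 2.1 Framework and notations

Let $\Delta$ be the set of probability densities on $B\ge2$ categories. We observe independent vectors $X_1,\dots,X_L$, where $X_l=(X_l^1,\dots,X_l^{n_l})$ consists of $n_l\ge1$ independent draws from $s_l\in\Delta$. Set
$$n=\sum_l n_l,\qquad \bar n=\frac nL,\qquad \rho=\frac{\bar n}{(\prod_l n_l)^{1/L}},\qquad \tau=\log\big((n+1)B\big).$$
Thus $\rho=1$ for equal sizes, and $\rho\le N$ if all sizes are at most $N$.

A *$J$-clustering* is an estimator $\hat g=(\hat g_1,\dots,\hat g_L)\in\Delta^L$ whose coordinates take at most $J$ distinct values. Its loss and the bias of the $K$-group model are
$$\mathcal L(s,\hat g)=\sum_{l}n_l\,\mathbf{KL}(s_l,\hat g_l),\qquad \mathrm{Bias}_K(s)=\inf_{f\in\Delta^K}\sum_l n_l\min_k\mathbf{KL}(s_l,f_k).$$
The loss of Derman and Le Pennec is $\mathcal L/n$.

We write $d(p,q)=\frac12\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$ for the squared Hellinger distance. Let $\log_+x=\log\max(x,1)$ and $\mathrm{Log}\,x=1+\log_+x$. The $k$-fold iterate of $\mathrm{Log}$ is $\mathrm{Log}_k$, with $\mathrm{Log}_0$ the identity. As usual, $\log^*N$ is the number of logarithms needed to bring $N$ to a value at most 1. For $2\le K\le J$ we always write
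$$h=\Big\lfloor\frac{J-1}{K-1}\Big\rfloor,\qquad r=\Big\lceil\frac h2\Big\rceil .$$

### 2.2 Hold-out likelihood estimation

We first turn any $K$ positive densities $f=(f_1,\dots,f_K)$ into a $J$-clustering. There are two versions, called Rule I and Rule II.

**Tree.** Run single linkage on $\{1,\dots,K\}$ with the dissimilarities $\max(d(f_i,f_j),1/\bar n)$, merging two groups at a time. This gives a binary tree with $K-1$ internal nodes. For an internal node $v$, let $t_v$ be the inverse of its merging height. For a leaf, let $t_v=\bar n$. Let $t_{ij}$ be the value at the lowest common ancestor of $i$ and $j$, so that $t_{ii}=\bar n$. Roughly, $t_{ij}$ is the size at which $f_i$ and $f_j$ become distinguishable.

**Smoothing.** For $1\le T\le\bar n$, define
$$g_{i,T}=\frac{\sum_k\min(1,t_{ik}/T)\,f_k}{\sum_k\min(1,t_{ik}/T)} .$$
Shrinking word distributions along a hierarchy goes back to McCallum et al. (1998). Here the difficulty is to use very few values of $T$.

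**Rounding.** For $M\ge1$, let $a_0=\infty$ and, for $q\ge1$,
$$a_q=4\,\mathrm{Log}_{2q}M\quad\text{(Rule I)},\qquad a_q=(\mathrm{Log}_qM)^2\quad\text{(Rule II)}.$$
For $x>0$, define
$$\psi_M(x)=\min\big(M,\ \min\{a_q:0\le q\le r-1,\ a_q\ge x\}\big).$$
There is one exception: under Rule I with $h$ even, we set $\psi_M(x)=1$ for $x\le a_r$.

Given a leaf $i$ and a size $t$, let $v_0,v_1,\dots$ be the path from the root to $i$. At its internal nodes, put
$$U_p=t_{v_p}\,\psi_{\bar n/t_{v_p}}(t/t_{v_p})\in[t_{v_p},\bar n].$$
Walk down the path and stop at the first $p$ such that $U_p\le t_{v_{p+1}}$. This happens at the parent of $i$ at the latest. Set $T_i(t)=U_p$ and $G_i(t)=g_{i,T_i(t)}$.

**Assignment.** A vector of size $t$ receives the density $G_{\hat\imath}(t)$. The index $\hat\imath$ maximizes the likelihood of its first $\lfloor t/2\rfloor$ instances, among $f_1,\dots,f_K$ under Rule I and among $G_1(t),\dots,G_K(t)$ under Rule II. Ties go to the smallest index. By Lemma A.3, at most $1+h(K-1)\le J$ densities are used.

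**Selection.** Let $\mathcal G$ be the set of densities whose values are positive multiples of $e^{-\tau}$. A candidate $\alpha$ consists of a number $K\in\{2,\dots,J\}$, a family $f\in\mathcal G^K$ and a rule. It produces a $J$-clustering $g^\alpha$. Our estimator is $\hat g=g^{\hat\alpha}$, where $\hat\alpha$ minimizes
$$\mathbf{crit}(\alpha)=-\sum_{l}\frac{n_l}{\lceil n_l/2\rceil}\sum_{i>\lfloor n_l/2\rfloor}\log g_l^\alpha(X_l^i).$$

### 2.3 Single model risk bound

We start with data that contain at most $K$ groups. Let $\mathcal S_K$ be the set of $s\in\Delta^L$ with at most $K$ distinct coordinates.

**Theorem 2.1.** *Let $2\le K\le J$. There are positive constants $c_K,C_K$, depending only on $K$, with the following properties.*

*(i) For all $B$, $L$, all sizes and all $s\in\mathcal S_K$, the estimator of Section 2.2 satisfies*
$$E\,\mathcal L(s,\hat g)\le C_K\big(L\,\mathrm{Log}_h\rho+JB\tau^2\big).$$

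*(ii) If $B\ge4J$, $L\ge200J^2$ and $N\ge1$, there are sizes $n_l\le N$ for which every $J$-clustering $\tilde g$ satisfies*
$$\sup_{s\in\mathcal S_K}E\,\mathcal L(s,\tilde g)\ge c_K8^{-h}\,L\,\mathrm{Log}_hN .$$

For fixed $K$ and $J$, the two bounds match as soon as $JB\tau^2\le L$. The lower bound holds even if the $K$ densities are known, so it reflects only the sharing of densities between vectors. It also shows that spare clusters improve the order of the risk only in batches of $K-1$.

To count clusters, define the worst-case risk per vector
$$\mathcal R_{K,J}(N)=\sup_B\ \limsup_{L\to\infty}\ \max_{n_1,\dots,n_L\le N}\ \inf_{\tilde g}\ \sup_{s\in\mathcal S_K}\frac{E\,\mathcal L(s,\tilde g)}L,$$
where the infimum is over $J$-clusterings.

**Corollary 2.1.** *Fix $K\ge2$ and $C\ge4C_K$. As $N\to\infty$, the smallest $J\ge K$ such that $\mathcal R_{K,J}(N)\le C$ is $(1+o(1))(K-1)\log^*N$.*

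A constant risk per vector is unavoidable even with no limit on the number of clusters (Section A.4). Hence about $(K-1)\log^*N$ clusters do as well, in order, as any estimator.

### 2.4 Model selection theorem

We now drop the assumption that the data contain $K$ groups.

**Theorem 2.2.** *Let $J\ge2$ and $C_1>1$.*

*(i) For all $B$, $L$, all sizes and all $s\in\Delta^L$, the estimator of Section 2.2 satisfies*
$$E\,\mathcal L(s,\hat g)\le\min_{2\le K\le J}\Big\{C_1\mathrm{Bias}_K(s)+C_{K,C_1}\big(L\,\mathrm{Log}_{\lceil h/2\rceil}\rho+JB\tau^2\big)\Big\},$$
*where $C_{K,C_1}$ depends only on $K$ and $C_1$.*

*(ii) If $2\le K\le J$, $B\ge4J$, $L\ge200J^2$ and $N\ge1$, there are sizes $n_l\le N$ for which every $J$-clustering $\tilde g$ satisfies*
$$\sup_{s\in\Delta^L}\big\{E\,\mathcal L(s,\tilde g)-C_1\mathrm{Bias}_K(s)\big\}\ge c_{J,C_1}\,L\,\mathrm{Log}_{\lceil h/2\rceil}N,$$
*where $c_{J,C_1}>0$ depends only on $J$ and $C_1$.*

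Part (i) allows any leading constant above one, and part (ii) shows that a larger one does not improve the order of the remainder. For $h\ge2$, the best remainder in an oracle inequality is therefore of strictly larger order than the minimax risk on the model.

## 3 Illustration on a two-topic corpus

### 3.1 Where the logarithms come from

For $K=2$ the theorems give the following orders per document.

| Clusters $J$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Minimax risk | $\mathrm{Log}_1N$ | $\mathrm{Log}_2N$ | $\mathrm{Log}_3N$ | $\mathrm{Log}_4N$ | $\mathrm{Log}_5N$ |
| Oracle remainder | $\mathrm{Log}_1N$ | $\mathrm{Log}_1N$ | $\mathrm{Log}_2N$ | $\mathrm{Log}_2N$ | $\mathrm{Log}_3N$ |

Here is an informal explanation, which the proofs do not use. Take two topics at Hellinger distance of order one. A density meant for documents of size $T$ can give a weight of only about $1/T$ to the other topic. A document of size $t$ that is wrongly assigned to it loses up to $t\log T$, and this happens with probability $e^{-ct}$. The density is thus safe for sizes between $\log\log T$ and $T$. Shorter documents need their own pair of densities, and the argument repeats. Two more clusters give two more logarithms.

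Without the model, a document may resemble one topic while its distribution contains rare, unobserved words of the other. The oracle loses only about $t$ on such a document. The safe range then shrinks to sizes between $\log T$ and $T$, and two more clusters give only one more logarithm.

### 3.2 Consequence for the mixture estimator

With the floor $1/n$ on candidate densities, Theorem 2.1 of Derman and Le Pennec (2017) states that their $K$-clustering satisfies
$$E\,\mathcal L\le C_1\mathrm{Bias}_K+C\,(L\log K+KB\log n),$$
up to the optimization tolerance, with $C$ depending only on $C_1$. (Imposing the floor in the bias changes it by at most $2B$ when $n\ge2B$, as one sees by replacing $f$ with $(1-B/n)f+1/n$.)

Take $J=K=2$ and $B=8$ in our Theorem 2.1(ii), and let $L\to\infty$ with $N$ fixed. We get $C\ge c\log N$ for every $N$, with an absolute $c>0$, so no such $C$ exists. The dependence on $n$ is in fact present in their proof, whose constant $\kappa_0$ is of order $\log^3n$.

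## 4 Discussion

When sizes differ, the number of groups in the data and the number of clusters needed to describe them are different quantities. Our estimator represents each group by several densities, smoothed more heavily for shorter vectors, and very few smoothing levels are needed.

Several points remain open. We have not optimized the dependence on $K$ or the term $JB\tau^2$. The lower bounds use $B\ge4J$ categories, and fewer clusters may suffice on a fixed alphabet. Finally, the selection step is an exhaustive search. The two rules are cheap to apply to densities produced by an EM algorithm, but we do not analyze that combination.

## A Supplementary material

### A.1 Preliminary

The function $\mathrm{Log}$ is non-decreasing and 1-Lipschitz. On $[1,\infty)$ it is concave and satisfies $\mathrm{Log}\,x\le\min(x,2\sqrt x)$. By induction, for $k\ge1$ and $c\ge1$,
$$\mathrm{Log}_k(cx)\le c\,\mathrm{Log}_kx,\qquad \mathrm{Log}_k(x^c)\le c\,\mathrm{Log}_kx,\qquad \mathrm{Log}_k(xy)\le\mathrm{Log}_kx+\log_+y.\tag{1}$$
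Define $R_k(t)=t/\bar n+\mathrm{Log}_k(\bar n/t)\ge1$. Since $\log_+(\bar n/n_l)\le\log(\bar n/n_l)+n_l/\bar n$, the average of $\mathrm{Log}(\bar n/n_l)$ is at most $2\,\mathrm{Log}\,\rho$. Jensen's inequality then gives
$$\sum_lR_k(n_l)\le3L\,\mathrm{Log}_k\rho.\tag{2}$$

We have $\mathbf{KL}(p,q)=\sum_bD(p(b),q(b))$, where $D(u,w)=u\log(u/w)-u+w\ge(\sqrt u-\sqrt w)^2$. The function $d$ is convex and $\sqrt d$ is a metric. By Lemma 7.23 of Massart (2007),
$$2d(p,q)\le\mathbf{KL}(p,q)\le2\big(2+\log\|p/q\|_\infty\big)\,d(p,q).\tag{3}$$
We use Bernstein's inequality in the following form. Let $Z$ be a sum of independent variables, bounded by $b$ in absolute value, whose second moments sum to at most $V$. If $EZ=\mu>0$, then
$$P(Z\le0)\le\exp\big(-\mu^2/(2V+4b\mu/3)\big).\tag{4}$$

**Lemma A.1.** *If $|\log(p/q)|\le\Lambda$, then every $s\in\Delta$ satisfies $E_s\log^2(p/q)\le(8+2\Lambda)\big(\mathbf{KL}(s,p)+\mathbf{KL}(s,q)\big)$.*

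*Proof.* For $z=\log(w/u)$ we have $D(u,w)=u(e^z-1-z)\ge uz^2/(2+|z|)$. Fix a category where $s>0$ and put $y=|\log(p/q)|$. One of $|\log(p/s)|$ and $|\log(q/s)|$ is at least $y/2$. Hence $D(s,p)+D(s,q)\ge sy^2/(8+2y)$. Sum over the categories. ∎

**Lemma A.2.** *Let $M\ge1$, $x>0$ and $\psi=\psi_M(x)$. Under Rule I,*
$$x/\psi\le x/M+64\,\mathrm{Log}_h(M/x),\qquad \log\psi\le32e^{x/4}\,\mathrm{Log}_h(M/x).$$
*Under Rule II,*
$$x/\psi\le x/M+1,\qquad\log\psi\le2\sqrt x+2\,\mathrm{Log}_r(M/x).$$

*Proof.* The sequence $(a_q)$ is non-increasing. Outside the exceptional case, $\psi\ge\min(M,x)$, so $x/\psi\le x/M+1$.

Suppose that $a_{q+1}<x\le a_q$ for some $q\le r-1$, so that $\psi=\min(M,a_q)$. Under Rule I,
$$\log\psi\le2\,\mathrm{Log}_{2q+1}M\le\exp(\mathrm{Log}_{2q+2}M)\le e^{x/4}.$$
Under Rule II, $\log\psi\le2\,\mathrm{Log}_{q+1}M\le2\sqrt x$.

Now suppose that $x\le a_r$. Under Rule II, (1) gives $\log\psi\le2\,\mathrm{Log}_rM\le2\,\mathrm{Log}_r(M/x)+2\sqrt x$. Under Rule I we have $x\le8\sqrt M$, so (1) gives $\mathrm{Log}_hM\le16\,\mathrm{Log}_h(M/x)$. If $h=2r-1$, then $\log\psi\le2\,\mathrm{Log}_hM$. If $h=2r$, then $\psi=1$ and $x/\psi\le4\,\mathrm{Log}_hM$. ∎

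The values $t_v$ do not decrease from the root to the leaves. In single linkage, the dissimilarity of two distinct leaves $i,j$ is at least $1/t_{ij}$. They are also joined by a chain of fewer than $K$ steps, each of dissimilarity at most $1/t_{ij}$. Therefore
$$d(f_i,f_j)\le K^2/t_{ij},\qquad 1/t_{ij}\le\max\big(d(f_i,f_j),1/\bar n\big).\tag{5}$$

For a fixed size $t$, we write
$$T_i=T_i(t),\qquad G_i=G_i(t),\qquad x_{ij}=t/t_{ij},\qquad \Lambda_{ij}=\log_+(T_i/t_{ij}).$$
We also write $R=R_h(t)$ under Rule I and $R=R_r(t)$ under Rule II.

**Lemma A.3.**

*(a) As $i$ and $t$ vary, $G_i(t)$ takes at most $1+h(K-1)$ values.*

*(b) $t/T_i\le64R$ and $d(f_i,G_i)\le K^3/T_i$.*

*(c) $\Lambda_{ij}\le32Ke^{x_{ij}/4}R$ under Rule I, and $\Lambda_{ij}\le2K(\sqrt{x_{ij}}+R)$ under Rule II.*

*(d) $f_j\le Ke^{\Lambda_{ij}}G_i$ and $G_j\le Ke^{\Lambda_{ij}}G_i$.*

*Proof.* (a) If $T\le t_v$, then $g_{i,T}$ is the same for all leaves $i$ below $v$. Indeed, the leaves below $v$ have weight one, and for any other leaf $k$ the value $t_{ik}$ does not depend on $i$. Suppose that the walk stops at $p$. There are three cases.

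- If $U_p=\bar n$, the density is one of the $K$ densities $g_{i,\bar n}$.
- If $U_p=t_{v_p}a_q$ with $1\le q\le r-1$, the density is determined by $q$ and the edge $(v_p,v_{p+1})$, because $U_p\le t_{v_{p+1}}$. This gives at most $(2K-2)(r-1)$ densities.
- In the exceptional case, $U_p=t_{v_p}$ and the density is determined by $v_p$. This gives at most $K-1$ densities, and occurs only if $h=2r$.

The first two counts add up to $1+(2r-1)(K-1)$, which proves (a).

(b) The first bound is Lemma A.2 at the stopping node, where $M/x=\bar n/t$. The normalizing constant of $g_{i,T}$ lies in $[1,K]$. The second bound thus follows from (5) and the convexity of $d$.

(c) Let $v_{p_0}$ be the lowest common ancestor of $i$ and $j$, and let the walk to $i$ stop at $p$. If $p<p_0$, then $T_i\le t_{ij}$ and $\Lambda_{ij}=0$. Otherwise we use $t_{v_{q+1}}<U_q$ for $q<p$ to get
$$\Lambda_{ij}\le\sum_{q=p_0}^p\log(U_q/t_{v_q}).$$
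There are at most $K$ terms. Each has the form $\log\psi_M(x)$ with $x\le x_{ij}$ and $M/x=\bar n/t$, so Lemma A.2 applies.

(d) Put $w_i(k)=\min(1,t_{ik}/T_i)$. The first bound holds because $w_i(j)=e^{-\Lambda_{ij}}$.

If one of the walks to $i$ and $j$ stops strictly above $v_{p_0}$, both stop at the same place, and $G_i=G_j$ by the remark in (a). Otherwise $T_i,T_j\ge t_{ij}$, and we claim that $w_j(k)\le(T_i/t_{ij})\,w_i(k)$ for all $k$. If $t_{ik}\ge t_{ij}$, the right side is at least one. If $t_{ik}<t_{ij}$, then $t_{jk}=t_{ik}$ and $w_j(k)/w_i(k)=T_i/T_j\le T_i/t_{ij}$. Normalization costs at most a factor $K$. ∎

### A.2 Risk of a single vector

In this section a rule is applied to one vector of size $t\le n$ drawn from $s\in\Delta$. The constant $C$ may change from line to line.

**Proposition A.1.** *Under Rule I, if $s\le(1+1/n)f_j$ for some $j$, then $E\,t\,\mathbf{KL}(s,G_{\hat\imath})\le CR_h(t)$, where $C$ depends only on $K$.*

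*Proof.* Fix $i$ and write $x=x_{ij}$. We have $d(s,f_j)\le\mathbf{KL}(s,f_j)\le1/n\le1/T_i$. By (5) and Lemma A.3(b), $t\,d(s,G_i)\le C(x+t/T_i)$. By Lemma A.3(d), $s\le2Ke^{\Lambda_{ij}}G_i$. Hence (3) gives
$$t\,\mathbf{KL}(s,G_i)\le C(1+\Lambda_{ij})(x+t/T_i).$$

If $T_i\le t_{ij}$, then $\Lambda_{ij}=0$ and $x\le t/T_i$, so the right side is at most $CR$.

If $T_i>t_{ij}$, it is at most $Cxe^{x/4}R$ by Lemma A.3(c). In this case $t_{ij}<\bar n$, so $d(f_i,f_j)\ge1/t_{ij}$ by (5). Probabilities under $s$ are at most $(1+1/n)^t\le e$ times those under $f_j$. Markov's inequality for the square root of the likelihood ratio yields
$$P(\hat\imath=i)\le e\,\big(1-d(f_i,f_j)\big)^{\lfloor t/2\rfloor}\le e^{3/2}e^{-x/2}.$$

In both cases $P(\hat\imath=i)\,t\,\mathbf{KL}(s,G_i)\le CR$. Sum over $i$. ∎

**Proposition A.2.** *Under Rule II, for all $s$, all $j$ and all $\varepsilon\in(0,1]$,*
$$E\,t\,\mathbf{KL}(s,G_{\hat\imath})\le(1+\varepsilon)^2\,t\,\mathbf{KL}(s,f_j)+CR_r(t),$$
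*where $C$ depends only on $K$ and $\varepsilon$.*

*Proof.* We first bound $\beta=t\,\mathbf{KL}(s,G_j)$. Let $z=f_j/G_j$, which is at most $K$ since $\Lambda_{jj}=0$. The variational formula for the Kullback-Leibler divergence gives
$$E_s\log z\le\varepsilon\,\mathbf{KL}(s,f_j)+\varepsilon\log E_{G_j}z^{1+1/\varepsilon}.$$
On $[0,K]$, Taylor's formula gives $z^{1+1/\varepsilon}\le1+(1+1/\varepsilon)(z-1)+C(\sqrt z-1)^2$. Since $E_{G_j}z=1$, the last logarithm is at most $C\,d(f_j,G_j)$. By Lemma A.3(b),
$$\beta\le(1+\varepsilon)\,t\,\mathbf{KL}(s,f_j)+CR.\tag{6}$$

Next fix $i$ and put $\mu=t\,\mathbf{KL}(s,G_i)-\beta$. We claim that
$$\mu>\varepsilon\beta\quad\Longrightarrow\quad\mu\,P(\hat\imath=i)\le CR.\tag{7}$$
Assume $\mu>\varepsilon\beta$, so that $t\,\mathbf{KL}(s,G_i)+t\,\mathbf{KL}(s,G_j)\le3\mu/\varepsilon$. Apply the triangle inequality for $\sqrt d$ along $f_i,G_i,s,G_j,f_j$. With (3), (5) and Lemma A.3(b), it gives $x_{ij}\le C(R+\mu)$. By Lemma A.3(c) and (d), the function $Y=\log(G_j/G_i)$ therefore satisfies
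$$|Y|\le\Lambda:=C(R+\sqrt\mu).$$
Moreover $E_sY=\mu/t$, and $E_sY^2\le C\Lambda\mu/t$ by Lemma A.1.

If $\hat\imath=i$, the sum of $Y$ over the first $\lfloor t/2\rfloor$ instances is non-positive. For $t\ge2$ we have $\lfloor t/2\rfloor\ge t/3$, and (4) gives $P(\hat\imath=i)\le\exp(-\mu/(C\Lambda))$. For $t=1$ we have $\mu\le\Lambda$, so the same bound holds up to a factor $e$. Thus
$$\mu\,P(\hat\imath=i)\le e\mu\exp\big(-\min(\mu/R,\sqrt\mu)/C\big)\le CR,$$
which is (7).

Summing over $i$ gives $E\,t\,\mathbf{KL}(s,G_{\hat\imath})\le(1+\varepsilon)\beta+CR$, and (6) concludes the proof. ∎

### A.3 Proofs of the upper bounds

There are at most $2Je^{JB\tau}\le e^{2JB\tau}$ candidates, and every $g^\alpha_l$ is at least $e^{-\tau}$. Condition on the first $\lfloor n_l/2\rfloor$ instances of each vector. This fixes the losses $\mathcal L_\alpha=\mathcal L(s,g^\alpha)$. Let $\alpha^*$ minimize them.

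The difference $\mathbf{crit}(\alpha)-\mathbf{crit}(\alpha^*)$ has mean $\mu=\mathcal L_\alpha-\mathcal L_{\alpha^*}$. It is a sum of independent terms bounded by $2\tau$. By Lemma A.1, their second moments sum to at most $40\tau\mathcal L_\alpha$.

Let $\varepsilon\in(0,1]$ and $y>0$. If $\mathcal L_\alpha>(1+\varepsilon)\mathcal L_{\alpha^*}+y$, then $\mu\ge y$ and $\mathcal L_\alpha\le2\mu/\varepsilon$. By (4), such an $\alpha$ is selected with probability at most $\exp(-\varepsilon y/(163\tau))$. We take a union bound, integrate in $y$ and remove the conditioning. With an absolute constant $C$, this gives
$$E\,\mathcal L(s,\hat g)\le(1+\varepsilon)\min_\alpha E\,\mathcal L(s,g^\alpha)+CJB\tau^2/\varepsilon.\tag{8}$$

For every $p\in\Delta$ there is $p'\in\mathcal G$ with $p\le(1+1/n)p'$. To build it, take the integers $\lfloor nBp(b)\rfloor+1$, increase one of them until their sum is $(n+1)B$, and normalize.

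For Theorem 2.1(i), round the $K$ true densities in this way and use Rule I. The result follows from Proposition A.1, (2) and (8) with $\varepsilon=1$.

For Theorem 2.2(i), round an arbitrary $f\in\Delta^K$. This increases $\sum_ln_l\min_k\mathbf{KL}(s_l,f_k)$ by at most $n\log(1+1/n)\le1$. Use Rule II, and apply Proposition A.2, (2) and (8) with $(1+\varepsilon)^3\le C_1$. ∎

### A.4 Proofs of the lower bounds

We build a prior under which more than $J$ types of vectors occur and no density suits two of them. Lower bounds based on unobserved categories are known for a single distribution (see Mourtada, 2025). Here such categories are placed at many scales.

**Step 0: a constant per vector.** Let all sizes be one. Draw each $s_l$ independently and uniformly from $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$, padded with zeros. With probability $1/2$ the second category is observed, and every density then has posterior loss at least $\frac12\log2$. So any estimator has Bayes risk at least $\frac14L\log2$, and the bias is zero.

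**Step 1: scales.** Fix an integer $\lambda\ge1$. Define integers $t_0=1$ and $t_{j+1}=\lambda Q_jt_j$ for $0\le j<m$, with parameters as follows. Cases (a) and (b) prove Theorem 2.1(ii). Case (c), in which $A=\lceil2^{15}JC_1\rceil$, proves Theorem 2.2(ii).

| Case | $m$ | $Q_0$ | $Q_j$ for $1\le j<m$ | $\eta_j$ for $1\le j<m$ | Levels used |
|---|---|---|---|---|---|
| (a) $h$ odd | $(h+1)/2$ | $16^\lambda$ | $16^{\lambda Q_{j-1}^{t_j}}$ | $0$ | $0,\dots,m$ |
| (b) $h$ even | $h/2+1$ | $16$ | $16^{\lambda Q_{j-1}^{t_j}}$ | $0$ | $1,\dots,m$ |
| (c) | $r+1$ | $16$ | $Q_{j-1}^{At_j}$ | $\lambda/\log Q_j$ | $1,\dots,m$ |

Put $\eta_0=\eta_m=0$ and $W=t_m$. In all cases $16\le Q_0\le Q_1\le\cdots$ and $\eta_j\le1/2$.

**Step 2: the prior.** We use one neutral category and the categories $(v,j,\pm)$, where $0\le v\le K-2$ is called the *block* and $0\le j<m$. This makes $2m(K-1)+1\le4J$ categories. Any others receive no mass.

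Let $c_{vj}=1/(16W^vt_j)$. An array of signs $\xi=(\xi_{vj})$ defines the density that gives mass $c_{vj}$ to $(v,j,\xi_{vj})$, mass $c_{vj}/Q_j$ to $(v,j,-\xi_{vj})$, and the rest to the neutral category. In lexicographic order, $c_{vj}$ is divided by at least 16 at each step. Hence
$$\text{the categories from }(v,j,\pm)\text{ onward have total mass at most }\frac{2}{15\,W^vt_j}.\tag{9}$$
In particular the density is well defined. Its neutral mass does not depend on $\xi$.

Divide the vectors as evenly as possible into classes $(v,j)$, with $v$ a block and $j$ a level used. There are at most $2J$ classes, so each contains at least $L'=\lfloor L/(2J)\rfloor\ge100J$ vectors. A vector of class $(v,j)$ has size $W^vt_j\le W^{K-1}$. Its signs are drawn independently of the other vectors, as follows.

- All signs outside block $v$ are $+$.
- All signs in block $v$ are set to one uniform random sign $S$.
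- With probability $\eta_j$, independently of $S$, the signs $\xi_{vi}$ with $i\ge j$ are then all reversed.

Without reversal only $K$ densities occur: either all signs are $+$, or exactly one block is $-$. Thus $s\in\mathcal S_K$ in cases (a) and (b).

In case (c), a reversed density differs from one of these $K$ densities only at the levels $i<j$ of block $v$. By (9), its contribution to the bias is at most
$$W^vt_j\sum_{i<j}c_{vi}\log Q_i\le t_j\log Q_{j-1}=(\log Q_j)/A.$$
Multiplying by $\eta_j$ and summing over the vectors, we get
$$E\,\mathrm{Bias}_K(s)\le\lambda L/A.\tag{10}$$

**Step 3: types.** A vector of class $(v,j)$ has *type* $(v,j,\sigma)$ if:

1. it contains no category $(v,i,\pm)$ with $i\ge j$;
2. it contains at most $t_j$ instances from block $v$;
3. the posterior probability of $S=\sigma$ is at least $1/2$.

By (9) and Markov's inequality, each of the first two conditions fails with probability at most $2/15$. By the symmetry between $+$ and $-$ in block $v$, each of the two types therefore has probability at least $1/4$.

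If a vector has type $(v,j,\sigma)$ with $j<m$, then
$$\text{each value of }\xi_{vj}\text{ has posterior probability at least }\frac{\lambda}{2\log Q_j}.\tag{11}$$
In cases (a) and (b), this holds because the likelihood ratio between the two values of $S$ is at most $Q_{j-1}^{t_j}$ for $j\ge1$, and equals 1 for $j=0$. In case (c), the likelihood does not depend on the reversal. Given the vector, the reversal thus keeps probability $\eta_j$ and remains independent of $S$.

We discard the types $(v,0,-)$, and the types $(v,m,+)$ with $v<K-2$. The number of remaining types is at most $4J$, and at least
$$(h+2)(K-1)-(K-2)=(h+1)(K-1)+1>J.$$
By Chebyshev's inequality, a given type has fewer than $L'/8$ vectors with probability at most $12/L'$. So with probability at least $1/2$, every remaining type has at least $L'/8\ge L/(32J)$ vectors.

**Step 4: each type needs its own density.** Given $g\in\Delta$, call a category $(v,i,\sigma)$ *heavy* if its mass under $g$ exceeds $c_{vi}/\sqrt{Q_i}$, and *light* otherwise. Let $O(v,j,\sigma)$ be the set of $g$ such that:

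- for all $i<j$, $(v,i,\sigma)$ is heavy and $(v,i,-\sigma)$ is light;
- if $j<m$, both $(v,j,+)$ and $(v,j,-)$ are heavy.

The *region* of the type $(v,j,\sigma)$ is $O(v,j,\sigma)\cap\bigcap_{u<v}O(u,m,+)$. Within a block the sets $O$ are pairwise disjoint, apart from $O(v,0,+)=O(v,0,-)$. Since $(u,m,+)$ was discarded for $u<K-2$, the regions of all remaining types are pairwise disjoint.

We claim that if $X_l$ has type $(v,j,\sigma)$ and $g$ lies outside its region, then
$$E\big[n_l\,\mathbf{KL}(s_l,g)\,\big|\,X_l\big]\ge\lambda/256.\tag{12}$$
We use two inequalities, valid for $Q\ge16$:
$$w>c/\sqrt Q\ \Longrightarrow\ D(c/Q,w)\ge\frac cQ\,(Q^{1/4}-1)^2\ge\frac cQ,$$
$$w\le c/\sqrt Q\ \Longrightarrow\ D(c,w)\ge c\Big(\frac12\log Q-1\Big)\ge\frac c8\log Q\ge\frac cQ.$$

Suppose first that $g$ violates a requirement at a position $(u,i)$ with $u<v$, or with $u=v$ and $i<j$. With posterior probability at least $1/2$, the sign $\xi_{ui}$ is the one required to be heavy. In that event $\mathbf{KL}(s_l,g)\ge c_{ui}/Q_i$. Since $n_l\ge W^ut_{i+1}=\lambda Q_i/(16c_{ui})$, the posterior loss is at least $\lambda/32$.

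Otherwise $j<m$ and one of the categories $(v,j,\pm)$ is light. By (11) and $n_lc_{vj}=1/16$, the posterior loss is at least
$$\frac{\lambda}{2\log Q_j}\cdot\frac1{16}\cdot\frac{\log Q_j}8=\frac\lambda{256}.$$
This proves (12).

**Step 5: Bayes risk.** By independence, the posterior of $s_l$ given all the data depends only on $X_l$. Whatever the data, the at most $J$ densities of $\tilde g$ miss the region of some remaining type. Steps 3 and 4 therefore give
$$E\,\mathcal L(s,\tilde g)\ge\frac12\cdot\frac L{32J}\cdot\frac\lambda{256}=\frac{\lambda L}{2^{14}J}.\tag{13}$$
In case (c), (10) and the choice of $A$ then yield $E[\mathcal L(s,\tilde g)-C_1\mathrm{Bias}_K(s)]\ge\lambda L/(2^{15}J)$.

**Step 6: choice of $\lambda$.** For $1\le j<m$ we have $\lambda\le t_j\le\log Q_j$ and $Q_{j-1}\le t_j$. In particular $\mathrm{Log}\,t_{j+1}\le4\log Q_j$.

In cases (a) and (b), this gives $\mathrm{Log}_2t_{j+1}\le2t_j\log Q_{j-1}\le2t_j^2$. By (1), $\mathrm{Log}_{k+2}t_{j+1}\le4\,\mathrm{Log}_kt_j$ for $k\ge1$. We start from $\mathrm{Log}\,t_1\le4\lambda$ in case (a), and from $\mathrm{Log}_2t_2\le89\lambda$ in case (b). In both cases,
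$$\mathrm{Log}_hW\le89\cdot4^h\lambda .$$

In case (c), $\mathrm{Log}\,t_{j+1}\le4At_j^2$, so $\mathrm{Log}_{k+1}t_{j+1}\le8A\,\mathrm{Log}_kt_j$ for $k\ge1$. Starting from $\mathrm{Log}\,t_2\le4\log Q_1\le178A\lambda$, we obtain
$$\mathrm{Log}_rW\le23(8A)^r\lambda .$$

Let $\lambda$ be the largest positive integer for which $W^{K-1}\le N$, and let $\lambda=0$ if there is none. Applying the bounds above to $\lambda+1$ and using (1), we get
$$\mathrm{Log}_hN\le89K4^h(\lambda+1)\ \text{ in cases (a) and (b)},\qquad \mathrm{Log}_rN\le23K(8A)^r(\lambda+1)\ \text{ in case (c)}.$$
We use Step 5 if $\lambda\ge1$ and Step 0 if $\lambda=0$. Either way, the supremum to be bounded is at least $(\lambda+1)L/(2^{16}J)$. Since $J\le(h+1)K\le2^hK$, this proves Theorem 2.1(ii). Since $K,r\le J$, it also proves Theorem 2.2(ii). ∎

### A.5 Proof of Corollary 2.1

For sizes at most $N$, we have $\rho\le N$ and $\tau^2=o(L)$ as $L\to\infty$. Theorem 2.1 thus gives
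$$c_K8^{-h}\,\mathrm{Log}_hN\le\mathcal R_{K,J}(N)\le C_K\,\mathrm{Log}_hN .$$
Let $\log^{(k)}$ be the $k$-fold ordinary logarithm. Since $1+\log(z+3)\le3+\log z$ for $z\ge1$, induction shows that
$$\log^{(k)}N\le\mathrm{Log}_kN\le\log^{(k)}N+3\qquad\text{for }k\le\log^*N.$$

For $J=1+(K-1)\log^*N$, we get $\mathcal R_{K,J}(N)\le4C_K\le C$.

Conversely, suppose that $\mathcal R_{K,J}(N)\le C$ and $h\le\log^*N$. Then $\log^{(h)}N\le C8^{\log^*N}/c_K$, and so
$$\log^*N\le h+\log^*\big(C8^{\log^*N}/c_K\big)=h+o(\log^*N).$$
Hence $J\ge h(K-1)\ge(1-o(1))(K-1)\log^*N$. ∎
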